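# Two-sided McDiarmid-type Inequalities with Exact Gaussian Tails for Functions of Unbounded Interaction

Claude

*Autonomous unpublished manuscript*

## Abstract

McDiarmid-type inequalities bound the tail of a function of independent variables from above, in terms of a variance proxy. We show that the sub-Gaussian and sub-exponential hypotheses of Li & Liu (2023) determine the tail from both sides. At every confidence level, the quantile of the function equals the Gaussian quantile with the true variance, up to an error of optimal order in which the variance proxy appears only inside a logarithm. For heavy-tailed distributions we obtain the optimal zones of Gaussian behavior known for sums. No symmetry, identical distribution or boundedness is assumed. A refined theorem measures the interaction by moments of an operator norm, and so covers degenerate statistics and functions whose interaction functional is infinite.

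## 1. Introduction

Concentration inequalities control the fluctuation $W=f(X)-\mathbb Ef(X)$ of a function of independent random variables. The bounded difference inequality (McDiarmid, 1998) was extended to unbounded differences by Kontorovich (2014) and Maurer & Pontil (2021), with worst-case variance proxies. For bounded functions, Maurer (2019) replaced the worst case by an expectation, at the price of an interaction functional. Li & Liu (2023) combined these developments. For sub-Gaussian and sub-exponential conditional fluctuations, respectively, they proved

$$\mathbb P(W>t)\le\exp\Big(\frac{-t^2}{16V+2\sqrt2\,It}\Big),\tag{1}$$

$$\mathbb P(W>t)\le\exp\Big(\frac{-t^2}{4V+(2M+\sqrt2\,I)t}\Big).\tag{2}$$

Here $V$ is the expected sum of the squared conditional norms, $M$ is the largest conditional norm, and $I$ is the interaction functional. Later work treats other tail conditions (Li & Liu, 2024; Mollenhauer & Fiedler, 2025; Birrell, 2026; Eshima et al., 2026) and combines conditional variances with Orlicz norms (Kroshnin & Suvorikova, 2024). For bounded functions, Maurer & Pontil (2018) already have the true variance $\sigma^2$. These results are upper bounds. Even with ideal constants, a Bernstein-type bound overestimates a fixed quantile of a nearly Gaussian variable by an amount of order $\sigma$.

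Normal approximation is two-sided, but the bounds for general functions control absolute errors (Chatterjee, 2008; Maurer & Pontil, 2018; Privault & Serafin, 2020; Döbler, 2024) and say little about small probabilities. Relative errors are the subject of Cramér-type theorems, which are classical for sums (Petrov, 1975). They are also known for self-normalized sums with a remainder (Shao & Zhou, 2016), martingales with nearly constant conditional variance (Fan et al., 2019), and weakly dependent sums (Jirak, 2026). Closest to our method are the results based on Stein identities and exchangeable pairs (Chen et al., 2013; Fang & Koike, 2022; Zhang, 2023; Liu & Zhang, 2023; Liu et al., 2026). Their hypotheses concern auxiliary objects that must be constructed and estimated for each statistic.

We prove that the parameters in (1) and (2) are enough. There is a standard normal variable $G$ such that, almost surely,

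$$|W-\sigma G|\le C\Big(M\log^{1/\alpha}\big(e+V/\sigma^2\big)+I\Big)(1+G^2),\tag{3}$$

where $\alpha=2$ in the sub-Gaussian case and $\alpha=1$ in the sub-exponential case. This extends Tusnády's inequality for the binomial law (see Mason & Zhou, 2012) to general unbounded functions, and to our knowledge it is new. We also treat heavy tails, and we weaken $I$, a worst-case Hilbert–Schmidt norm, to moments of an operator norm.

Section 2 fixes notation. Section 3 states the results for the three classes of distributions, and Section 4 applies them. Section 5 contains the refined theorem from which they are derived, and Section 6 concludes. The appendices contain the proofs.

## 2. Preliminaries

Let $X=(X_1,\dots,X_n)$ have independent coordinates with laws $\mu_k$ on a standard Borel space $\mathcal X$. Let $X'$ be an independent copy. We write $\mathbf x^{k\to y}$ for $\mathbf x\in\mathcal X^n$ with its $k$-th coordinate replaced by $y$, and $X^{(k)}=X^{k\to X_k'}$. Integration over $X_k$ alone is denoted by $\mathbb E_k$. Throughout,

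$$W=f(X)-\mathbb Ef(X),\qquad 0<\sigma^2=\mathbb EW^2<\infty .$$

**Definition 2.1** (Maurer & Pontil, 2021). The $k$-th centered conditional version of $f$ is

$$F_k(\mathbf x)(y)=f(\mathbf x^{k\to y})-\int f(\mathbf x^{k\to y'})\,d\mu_k(y'),$$

regarded as a random variable on $(\mathcal X,\mu_k)$. We put $f_k=F_k(X)(X_k)=f(X)-\mathbb E_kf(X)$.

Besides the $L_p$ norms we use the norms of Li & Liu (2023),

$$\|Z\|_{\psi_2}=\sup_{j\in\mathbb N}\Big(\frac{\mathbb EZ^{2j}}{(2j-1)!!}\Big)^{1/(2j)},\qquad \|Z\|_{\psi_1}=\sup_{j\in\mathbb N}\Big(\frac{\mathbb E|Z|^j}{j!}\Big)^{1/j}.$$

They satisfy $\|Z\|_2\le\|Z\|_{\psi_2}$ and $\|Z\|_2\le\sqrt2\|Z\|_{\psi_1}$.

**Definition 2.2** (Li & Liu, 2023). For $a\in\{2,\psi_1,\psi_2\}$ let

$$\Sigma_a=\sum_k\|F_k(X)\|_a^2,\qquad V_a=\mathbb E\Sigma_a,\qquad M_a=\max_k\operatorname{ess\,sup}\|F_k(X)\|_a,$$

$$I_a=2\Big(\sup_{\mathbf x}\sum_l\sup_y\sum_{k\ne l}\|F_k(\mathbf x)-F_k(\mathbf x^{l\to y})\|_a^2\Big)^{1/2}.$$

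If $V_a$ and $I_a$ are finite then so is $M_a$, since one coordinate changes $\|F_k\|_a$ by at most $I_a/2$.

The standard normal density, distribution function and tail are $\varphi$, $\Phi$ and $\bar\Phi$. For a level $x\in\mathbb R$ we always write

$$z=1+|x|.$$

Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are positive and absolute.

## 3. Main Results

We treat the three classes in order of increasing tail weight.

### 3.1. Sub-Gaussian Distributions

**Theorem 3.1.** *Let $V=V_{\psi_2}$ and $I=I_{\psi_2}$ be finite, and let $M=M_{\psi_2}$. For every $x\in\mathbb R$,*

$$\mathbb P\big(W>\sigma x+C\kappa z^2\big)\ \le\ \bar\Phi(x)\ \le\ \mathbb P\big(W\ge\sigma x-C\kappa z^2\big),\tag{4}$$

*where*

$$\kappa=M\sqrt{\log\Big(1+\frac V{\sigma^2+M^2z^2}\Big)}+I .$$

**Remarks.**

(1): The hypotheses are those of Theorem 3.2 of Li & Liu (2023). Since $\sigma^2\le V$ and $\kappa z^2\le\sqrt Vz+Iz^2$, the left half of (4) contains inequality (1), up to absolute constants in the exponent and in front of it. In the far range $Mz>\sqrt V$, our proof simply uses that inequality.

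(2): In the usual scaling, $M$ and $I$ are $O(1/n)$ and $\sigma^2\asymp V\asymp1/n$. Inequality (1) bounds the $(1-\delta)$-quantile of $W$ from above by $4\sqrt{V\log(1/\delta)}+O(\log(1/\delta)/n)$. Theorem 3.1 shows that, for all $\delta\le1/2$, the quantile *equals* $\sigma\bar\Phi^{-1}(\delta)+O(\log(1/\delta)/n)$.

### 3.2. Sub-Exponential Distributions

**Theorem 3.2.** *Let $V=V_{\psi_1}$ and $I=I_{\psi_1}$ be finite, and let $M=M_{\psi_1}$. Then (4) holds for every $x\in\mathbb R$ with*

$$\kappa=M\log\Big(e+\frac V{\sigma^2+M^2z^2}\Big)+I .$$

In both theorems $\kappa$ is at most the constant $M\log^{1/\alpha}(e+V/\sigma^2)+I$, so the next statement gives (3).

**Corollary 3.3.** *Suppose (4) holds for all $x$ with a constant $\kappa>0$.*

*(i) On an extension of the probability space there is a standard normal $G$ with $|W-\sigma G|\le C\kappa(1+G^2)$ almost surely.*

*(ii) For $x\ge0$ with $z\le c\sigma/\kappa$,*

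$$\Big|\log\frac{\mathbb P(W>\sigma x)}{\bar\Phi(x)}\Big|\le C\frac\kappa\sigma z^3 .$$

**Remarks.**

(1): In Theorem 3.2, $\kappa z^2\lesssim\sqrt Vz+(M+I)z^2$. The theorem therefore contains inequality (2), again up to absolute constants.

(2): The logarithm in (3) is familiar from upper bounds for sums and martingales (Koltchinskii, 2011; Kroshnin & Suvorikova, 2024), and its order cannot be reduced. Sum $n\ge e^\lambda$ symmetric $\{0,\pm1\}$-valued variables with $\mathbb P(X_k\neq0)=e^{-\lambda}$, for large $\lambda$. Then $I=0$, $M\asymp\lambda^{-1/\alpha}$ and $\log(e+V/\sigma^2)\asymp\lambda$, so the coefficient in (3) is of order one. Since $W$ is an integer and $\sigma\ge1$, no smaller order is possible.

(3): The term $Iz^2$ is also necessary. Take random signs and $f=\phi(n^{-1/2}\sum_kx_k)$, where $\phi(t)=t+\theta t^2$ on $|t|\le1/(4\theta)$ and $\phi$ is continued linearly. Then $M\lesssim n^{-1/2}$, $V\asymp\sigma^2\asymp1$ and $I\lesssim\theta$. As $n\to\infty$, the quantile at level $\Phi(x)$ tends to $\phi(x)-\mathbb E\phi(G)$. For $|x|\le 1/(4\theta)$, its second difference at $-x,0,x$ is $2\theta x^2$, while that of $\sigma x$ is zero.

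### 3.3. Heavy-tailed Distributions

Large values are measured by the Lindeberg function

$$L(u)=\sigma^{-2}\sum_k\mathbb E\big[f_k^2\,\mathbb 1_{|f_k|>u}\big],\qquad 0<u\le\infty .$$

**Theorem 3.4.** *(i) Suppose $I_2<\infty$. For all $0<u<\infty$ and $x\in\mathbb R$, with $\kappa=u+I_2$,*

$$\mathbb P\big(W>\sigma x+C\kappa z^2\big)-CL(u)\le\bar\Phi(x)\le\mathbb P\big(W\ge\sigma x-C\kappa z^2\big)+CL(u).\tag{5}$$

*(ii) Let $0<\alpha\le1$ and $b=b_0\sigma/\sqrt n$. Suppose that $I_2\le b$ and that $\mathbb E_k\exp(|f_k/b|^\alpha)\le2$ almost surely for all $k$. Let $x\ge0$ and $r=2z^2+\log n$. If $zr^{1/\alpha-1}\le c\sqrt n$, then*

$$\Big|\log\frac{\mathbb P(W>\sigma x)}{\bar\Phi(x)}\Big|\le C\,\frac{z^3+zr^{1/\alpha-1}}{\sqrt n}.$$

*In (ii), $c$ and $C$ depend only on $\alpha$ and $b_0$.*

**Remarks.**

(1): In (ii) the tail ratio tends to one for $x=o(n^{\min\{1/6,\ \alpha/(4-2\alpha)\}})$. This is the Cramér–Linnik zone, and it is optimal already for sums. Skewness imposes the exponent $1/6$, and a single large summand imposes the other (see Petrov, 1975).

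(2): Suppose $I_2=O(\sigma/\sqrt n)$ and $\sum_k\mathbb E|f_k|^q=O(\sigma^qn^{1-q/2})$ for some $q>2$. Part (i) with $u=\sigma/\log^2n$ shows that the ratio tends to one for $0\le x\le\sqrt{\theta\log n}$, for every $\theta<q-2$. This is again the classical zone for sums.

(3): Theorem 3.5 of Li & Liu (2023) restricts only the positive part of $f_k$. Our two-sided theorem restricts $|f_k|$, so it does not formally contain theirs.

## 4. Applications

In this section $a=\psi_\alpha$ with $\alpha\in\{1,2\}$.

### 4.1. Sample Mean

Suppose $\|X_k-\mathbb EX_k\|_a\le b$, and let $\zeta^2$ be the average variance of the $X_k$. The sample mean has $I_a=0$, $M_a\le b/n$, $V_a\le b^2/n$ and $\sigma^2=\zeta^2/n$. Hence (4) holds with $\kappa=(b/n)\log^{1/\alpha}(e+b/\zeta)$. Results of this kind are classical for sums, and we record this one as a benchmark.

### 4.2. U-statistics

Let the $X_k$ be i.i.d. and let $\Gamma$ be a symmetric kernel of order $m$, with $1<m<n$. Assume that $\|\Gamma(X_1,\mathbf y)-\mathbb E\Gamma(X_1,\mathbf y)\|_a\le b$ for all $\mathbf y\in\mathcal X^{m-1}$, and that

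$$\zeta^2=\operatorname{Var}\mathbb E[\Gamma(X_1,\dots,X_m)\mid X_1]>0.$$

**Theorem 4.1.** *The statistic $\binom nm^{-1}\sum_{|S|=m}\Gamma(X_S)$ satisfies (4) with*

$$\kappa=\frac{mb}n\Big(m+\log^{1/\alpha}(e+b/\zeta)\Big).$$

If $b/\zeta$ is bounded, the tail ratio therefore tends to one whenever $mz^3=o(\sqrt n)$. The kernel may be unbounded and its order may grow.

### 4.3. V-statistics

**Theorem 4.2.** *Let $\Gamma$ be as above with $m=2$. Suppose also that $\|\Gamma(X_1,X_1)-\mathbb E\Gamma(X_1,X_1)\|_a\le b$ and $n\ge2+2b/\zeta$. Then $n^{-2}\sum_{i,j}\Gamma(X_i,X_j)$ satisfies (4) with $\kappa=(b/n)\log^{1/\alpha}(e+b/\zeta)$.*

## 5. Refined Results

The functional $I_a$ is at least of order $\sigma$ for degenerate statistics, and it is infinite even for a product of two Gaussian variables. We now replace it by a weaker functional.

Regard $F=(F_1,\dots,F_n)$ as a function with values in the Hilbert space $\mathcal H=\bigoplus_kL_2(\mu_k)$, whose norm we write as $|\cdot|$. Thus $|F(X)|^2=\Sigma_2$. Put $\Delta_l=F(X)-F(X^{(l)})$.

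**Definition 5.1.** Let

$$\mathcal J=\sup_{v\in\mathcal H,\,|v|\le1}\Big(\sum_l\langle v,\Delta_l\rangle^2\Big)^{1/2},\qquad\mathcal R=\max_l|\Delta_l| .$$

Set $J_\infty=\|\mathcal J\|_\infty$ and, for $2\le p<\infty$,

$$J_p=\min\big\{J_\infty,\ \|\mathcal J\|_p+\sqrt p\,\|\mathcal R\|_p\big\}.$$

The variable $\mathcal J^2$ is the largest eigenvalue of the Gram matrix of the $\Delta_l$, whereas $I_2^2/4$ bounds its trace. Hence

$$\|\mathcal J\|_p\le J_p\le J_\infty\le I_2/2\le I_a .$$

Operator norms of second derivatives appear in the second-order Poincaré inequality of Chatterjee (2009), and those of second differences in Götze et al. (2018).

For $K>0$ and $0<u\le\infty$, define the random variable

$$\Lambda_{K,u}=\Big(\sum_k\mathbb E_k\big[f_k^4e^{|f_k|/K}\,\mathbb 1_{|f_k|\le u}\big]\Big)^{1/2}.$$

**Theorem 5.2.** *Let $x\ge0$, $0<\varepsilon<1$ and $p=4z^2+2\log(1/\varepsilon)$. Suppose that*

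$$\frac{J_p}\sigma+\frac{\|\Lambda_{K,u}\|_p}{\sigma^2}\le\varepsilon\qquad\text{and}\qquad z\Big(\varepsilon+\frac K\sigma\Big)\le c .$$

*Then, with $\gamma=\varepsilon z^3+Kz/\sigma$,*

$$e^{-C\gamma}\bar\Phi(x)-CL(u)\le\mathbb P(W>\sigma x)\le e^{C\gamma}\bar\Phi(x)+CL(u).$$

*If $L(u)\le\varepsilon e^{-z^2}$, the terms $CL(u)$ can be omitted.*

The theorem requires no supremum over configurations, and $f$ need not be close to a sum.

**Corollary 5.3.** *Let $a=\psi_\alpha$ with $\alpha\in\{1,2\}$, and let $\|\Sigma_a\|_\infty$ and $J_\infty$ be finite. Then (4), and hence Corollary 3.3, holds with*

$$\kappa=\frac{\sqrt{V_2}}\sigma\,M_a\log^{1/\alpha}\Big(e+\frac{\|\Sigma_a\|_\infty}{\sigma^2}\Big)+J_\infty .$$

For example, $n^{-1/2}\sum_{k<n}X_kX_{k+1}$ with random signs has $I_a\asymp\sigma\asymp1$, while this $\kappa$ is of order $n^{-1/2}$. In the next corollary $I_a$ may be infinite.

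**Corollary 5.4.** *Let $n\ge3$, and let the $X_k$ be centered with variance one and $\|X_k\|_{\psi_2}\le b$. Let $A\ne0$ be a symmetric matrix with zero diagonal, and let $\varrho$ be the largest Euclidean norm of its columns. Put*

$$W=\sum_{k<l}A_{kl}X_kX_l,\qquad\theta=\frac{\|A\|_{\rm op}+(z^2+\log n)\varrho}\sigma .$$

*If $x\ge0$ and $z\theta\le c$, then $|\log(\mathbb P(W>\sigma x)/\bar\Phi(x))|\le C\theta z^3$. Here $c$ and $C$ depend only on $b$.*

Fang & Koike (2022, Theorem 3.4) prove an operator norm bound for bounded variables, with an additional logarithm. When $(z^2+\log n)\varrho\lesssim\|A\|_{\rm op}$, Corollary 5.4 removes both the boundedness and the logarithm.

## 6. Conclusion

The conditional norms and the interaction functional determine the quantiles of a function of independent variables up to an error of optimal order. Gaussian tails persist for heavy-tailed distributions in the classical zones, and for unbounded interaction controlled in operator norm. We have not evaluated the absolute constants, so (1) and (2) remain useful when a numerical bound is needed.

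## A. Proof of Main Results

We deduce the main results from Theorem 5.2. Its proof in Appendix C.1 uses only Lemma A.1 and the following standard facts. The hazard rate $\varphi(t)/\bar\Phi(t)$ is at most $1+|t|$, and it is $\gtrsim2+t$ for $t\ge-1$. Moreover, $\bar\Phi(t)\ge\varphi(1+|t|)$ and $\bar\Phi(t)\ge2\bar\Phi(1+|t|)$.

**Lemma A.1.** *Let $Z=\phi(X)$ be integrable and let $d_l=\phi(X)-\phi(X^{(l)})$. Put $D=(\sum_ld_l^2)^{1/2}$, $D_+=(\sum_l(d_l)_+^2)^{1/2}$ and $R_+=\max_l(d_l)_+$. For $p\ge2$,*

$$\|Z-\mathbb EZ\|_p\lesssim\sqrt p\,\min\big\{\|D\|_p,\ \|D_+\|_p+\sqrt p\|R_+\|_p,\ \|D_+\|_\infty\big\}.$$

*Proof.* For $\beta\in\{0,1\}^n$, let $X^\beta$ use $X_l'$ where $\beta_l=1$ and $X_l$ elsewhere. Let $\bar\beta$ be the antipode of $\beta$. The pair $(X^\beta,X^{\bar\beta})$ has the law of $(X,X')$. For uniform $\beta$, Jensen's inequality therefore gives

$$\|Z-\mathbb EZ\|_p\le\|\phi(X^\beta)-\phi(X^{\bar\beta})\|_p\le2\|\phi(X^\beta)-\mathbb E_\beta\phi(X^\beta)\|_p .$$

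At each $\beta$, the differences along the $n$ edges of the cube have the law of $(d_l)$. Conditioning on $(X,X')$, it suffices to treat a function $Z$ on the uniform cube, with $d_l=Z(\beta)-Z(\beta\oplus l)$, where $\oplus l$ flips the $l$-th bit.

On the cube, Theorems 2 and 4 of Boucheron et al. (2005) state that

$$\|(Z-\mathbb EZ)_+\|_p\lesssim\sqrt p\|D_+\|_p,\qquad\|(Z-\mathbb EZ)_-\|_p\lesssim\sqrt p\|D_+\|_p+p\|R_+\|_p .$$

Together they give the second bound. The first of them, applied to $\pm Z$, gives the first bound.

For the third bound, suppose $D_+\le1$ everywhere, and let $\operatorname{d}$ be the Hamming distance. If $\operatorname{d}(\beta,\beta')=j$, one of the $j$ edges leading from $\beta$ toward $\beta'$ lowers $Z$ by at most $j^{-1/2}$. By induction, $|Z(\beta)-Z(\beta')|\le2\sqrt{\operatorname{d}(\beta,\beta')}$. The usual Lipschitz regularization

$$\tilde Z(\beta)=\max_{\beta'}\big[Z(\beta')-p^{-1/2}\operatorname{d}(\beta,\beta')\big]$$

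thus satisfies $0\le\tilde Z-Z\le\sqrt p$, and its edge differences are at most $p^{-1/2}$. If $\beta'$ attains the maximum for $\beta$, then

$$\tilde Z(\beta)-\tilde Z(\beta\oplus l)\le Z(\beta')-Z(\beta'\oplus l)\quad\text{for all }l.$$

So $\tilde Z$ also has $D_+\le1$, and the second bound gives $\|\tilde Z-\mathbb E\tilde Z\|_p\lesssim\sqrt p$. ∎

The variable $\sqrt{\Sigma_a}$ has $D\le I_a/2$. The variable $\sqrt{\Sigma_2}=|F(X)|$ has $D_+\le\mathcal J$, because $d_l\le\langle F(X)/|F(X)|,\Delta_l\rangle$, with the convention $0/0=0$. Hence

$$\|\sqrt{\Sigma_a}\|_p\lesssim\sqrt{V_a}+\sqrt p\,I_a,\qquad\|\sqrt{\Sigma_2}\|_p\lesssim\sqrt{V_2}+\sqrt p\,J_\infty\lesssim\sigma+\sqrt p\,I_2 .\tag{6}$$

The last step is the argument of Houdré (1997). The quantity $|\mathbb EF(X)|^2$ is the variance of the projection of $f$ onto sums, so it is at most $\sigma^2$. The Efron–Stein inequality gives $\mathbb E|F(X)-\mathbb EF(X)|^2\le I_2^2/8$. It also gives $\sigma^2\le V_2$.

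The next lemma extends Theorem 5.2 to all levels.

**Lemma A.2.** *Fix $x\in\mathbb R$, $\kappa\ge K>0$ and $0<u\le\infty$. Suppose that $J_\infty\le\kappa$ and*

$$\|\Lambda_{K,u}\|_p\le\kappa(\sigma+\kappa z+\kappa\sqrt p)\quad\text{for all }p\ge2 .$$

*Then (5) holds at $x$.*

*Proof.* The substitution $(f,x)\mapsto(-f,-x)$ preserves the hypotheses and exchanges the two halves of (5). We prove the left half.

Let $A_0$ be a large absolute constant and put $s=\max\{\sigma,A_0\kappa z\}$. Append $N$ independent standard normal coordinates $G_j$, and set

$$\tilde W=W+\sqrt{(s^2-\sigma^2)/N}\,\sum_{j\le N}G_j .$$

This variable has variance $s^2$, and its law does not depend on $N$. The new coordinates leave $\mathcal J$ unchanged. Their contributions to $\Lambda_{K,u}^2$ and to the Lindeberg sum are deterministic and vanish as $N\to\infty$.

Apply Theorem 5.2 to $\pm\tilde W$ at a level $0\le t\le2z$, with $\varepsilon=5\kappa/s$. The exponent satisfies $p\le36z^2+2\log(s/\kappa)$, so $\kappa\sqrt p\le s$ for large $A_0$. Hence $\|\Lambda_{K,u}\|_p\le3\kappa s+o(1)$, and the hypotheses of the theorem hold for large $N$, with $\gamma\lesssim\varepsilon(1+t)^3$.

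By the lower bound on the hazard rate, a factor $e^{\pm C\gamma}$ is absorbed by shifting $t$ by $C\varepsilon(1+t)^2$, which is at most $(1+t)/2$ for large $A_0$. Letting $N\to\infty$, we obtain, with $d=C\varepsilon z^2\le z$,

$$\bar\Phi(t+d)-CL(u)\le\mathbb P(\pm\tilde W>st)\le\bar\Phi(t-d)+CL(u).$$

For negative $t$ we use $\mathbb P(\tilde W>st)\le1-\mathbb P(-\tilde W>s|t|)$. This gives

$$\mathbb P(\tilde W>st)\le\bar\Phi(t-d)+CL(u)\qquad\text{for all }|t|\le2z .$$

If $s=\sigma$, then $\tilde W=W$, and the choice $t=x+d$ proves the claim. Otherwise take $t=2z$. Since the added term is symmetric,

$$\mathbb P(W>2sz)\le2\,\mathbb P(\tilde W>2sz)\le2\bar\Phi(z)+CL(u)\le\bar\Phi(x)+CL(u).$$

The claim follows because $2sz\le\sigma x+3A_0\kappa z^2$. ∎

**Lemma A.3.** *Let $a=\psi_\alpha$ with $\alpha\in\{1,2\}$, let $\ell\ge1$, and put $K=16M_a\ell^{1/\alpha}$. Then*

$$\Lambda_{K,\infty}\lesssim K\sqrt{\Sigma_2}+M_ae^{-\ell/2}\sqrt{\Sigma_a}.$$

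*Proof.* Let $0<\|Z\|_a=s\le M_a$ and $\tau=|Z/s|^\alpha$. Expanding the exponential gives $\mathbb Ee^{\tau/4}\le2$.

On $\{|Z|\le K\}$ we have $Z^4e^{|Z|/K}\le eK^2Z^2$. On the complement, $\tau\ge16\ell$, $|Z|/K\le\tau/16$ and $Z^4\lesssim s^4e^{\tau/16}$, so $Z^4e^{|Z|/K}\lesssim s^4e^{\tau/4-\ell}$. Therefore

$$\mathbb EZ^4e^{|Z|/K}\lesssim K^2\mathbb EZ^2+M_a^2s^2e^{-\ell}.$$

Apply this to each $F_k(X)$ under $\mu_k$ and sum over $k$. ∎

### A.1. Proof of Theorems 3.1 and 3.2

Put $s_0^2=\sigma^2+M^2z^2$ and $\ell=\log(e+V/s_0^2)$, and take $K$ from Lemma A.3. Since $e^{-\ell/2}\le\min\{1,s_0/\sqrt V\}$, that lemma and (6) give

$$\|\Lambda_{K,\infty}\|_p\lesssim K(\sigma+\sqrt p\,I)+M(s_0+\sqrt p\,I).$$

Lemma A.2 applies with $u=\infty$ and with $C(K+I)$ in place of $\kappa$. As $L(\infty)=0$, this proves Theorem 3.2. It also proves Theorem 3.1 when $Mz\le\sqrt V$, because then $V/s_0^2\ge1/2$ and $\ell\lesssim\log(1+V/s_0^2)$.

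It remains to treat the sub-Gaussian case with $Mz>\sqrt V$. Here $V/(2M^2z^2)\le V/s_0^2\le1$, so $\kappa z^2\gtrsim\sqrt Vz+Iz^2$. Inequality (1), which is Theorem 3.2 of Li & Liu (2023), gives

$$\mathbb P\big(\pm W>8\sqrt Vz+12Iz^2\big)\le e^{-2z^2}\le\bar\Phi(|x|).$$

Both halves of (4) follow, since $\sigma|x|\le\sqrt Vz$. ∎

### A.2. Proof of Corollary 3.3

Let $C_0$ be the constant in (4), and put $\delta(x)=C_0\kappa(1+|x|)^2$.

(i) Let $q(x)=\inf\{w:\mathbb P(W\le w)\ge\Phi(x)\}$. The randomized quantile transform provides a standard normal $G$ with $W=q(G)$ almost surely. The left half of (4) gives $q(x)\le\sigma x+\delta(x)$. The right half gives $q(x)\ge\sigma x'-\delta(x')$ for every $x'<x$. Let $x'\uparrow x$.

(ii) Put $d=5C_0\kappa z^2/\sigma$, which is at most $z$ when $c$ is small. Applying (4) at $x\pm d$ gives

$$\bar\Phi(x+d)\le\mathbb P(W>\sigma x)\le\bar\Phi(x-d).$$

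The hazard rate is at most $2z$ on $[x-d,x+d]$, and the claim follows. ∎

### A.3. Proof of Theorem 3.4

(i) Take $K=u$. Then $\Lambda_{u,u}\le\sqrt e\,u\sqrt{\Sigma_2}$, and we apply (6) and Lemma A.2.

(ii) Constants may depend on $\alpha$ and $b_0$. Take $u=br^{1/\alpha}$ and $K=2br^{1/\alpha-1}$. For $|t|\le u$ we have $|t|/K\le\frac12|t/b|^\alpha$, so $\Lambda_{K,u}^2\lesssim nb^4\lesssim\sigma^4/n$. For $|t|>u$ we have $t^2\lesssim b^2\exp(|t/b|^\alpha-r/2)$, so $L(u)\lesssim e^{-z^2}/\sqrt n$. Since $J_p\le b$, Theorem 5.2 applies with $\varepsilon=C/\sqrt n$ and without the additive terms. ∎

## B. Proof of Applications

### B.1. U-statistics

The parameters are computed as in Lemma B.1 of Li & Liu (2023). A given index lies in a fraction $m/n$ of the $m$-subsets, and a given pair lies in a fraction $m(m-1)/(n(n-1))$. By the triangle inequality,

$$M_a\le\frac{mb}n,\qquad V_a\le\frac{m^2b^2}n,\qquad I_a\le\frac{4m(m-1)b}{\sqrt{n(n-1)}}\le\frac{4m^2b}n .$$

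Projection onto sums gives $\sigma^2\ge m^2\zeta^2/n$, so $V_a/\sigma^2\le b^2/\zeta^2$. Theorems 3.1 and 3.2 now give Theorem 4.1. ∎

### B.2. V-statistics

Here $F_k(\mathbf x)$ is the centered version of $y\mapsto n^{-2}\big(2\sum_{j\ne k}\Gamma(y,x_j)+\Gamma(y,y)\big)$. Thus $M_a\le2b/n$, $V_a\le4b^2/n$ and $I_a\le8b/n$. Moreover,

$$\|\mathbb EF_k(X)\|_2\ge n^{-2}\big(2(n-1)\zeta-\sqrt2\,b\big)\ge\zeta/n,$$

so $\sigma^2\ge\zeta^2/n$. Theorem 4.2 follows in the same way. ∎

## C. Proof of Refined Results

### C.1. Proof of Theorem 5.2

Let $W=\sum_{S\ne\emptyset}W_S$ be the Hoeffding decomposition, so that $f_k=\sum_{S\ni k}W_S$. Define $B=(B_k)\in\mathcal H$ and $T$ by

$$B_k(y)=\sum_{S\ni k}\frac{W_S(X^{k\to y})}{|S|},\qquad T=\langle B,F(X)\rangle .$$

The function $B_k$ does not depend on $X_k$, it has $\mu_k$-mean zero, and $\sum_kB_k(X_k)=W$. This construction is standard in Stein's method on product spaces (Chatterjee, 2008; Decreusefond & Halconruy, 2017). We first show that $T$ concentrates around $\sigma^2$.

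**Lemma C.1.** *For $q\ge2$,*

$$\||B|\|_q\lesssim\sigma+\sqrt q\,J_q,\qquad\|T-\sigma^2\|_q\lesssim\sqrt q\,J_{2q}\big(\sigma+\sqrt q\,J_{2q}\big).$$

*Proof.* Fix $t\in[0,1]$. Reveal each coordinate independently with probability $t$. Let $\xi_l$ equal $X_l$ if $l$ is revealed, and a dummy symbol otherwise. Put

$$v_t=v_t(\xi)=\mathbb E[F(X)\mid\xi],\qquad m_t^2=\mathbb E|v_t|^2.$$

The term $W_S$ survives in the $k$-th component of $v_t$ exactly when $S\setminus\{k\}$ is revealed, which has probability $t^{|S|-1}$. Therefore

$$B=\int_0^1\mathbb E[v_t\mid X]\,dt,\qquad\int_0^1m_t^2\,dt=\sigma^2.\tag{7}$$

The $\xi_l$ are independent. Build an independent copy $\xi'$ from $X'$. With $\hat v=v_t(\xi)/|v_t(\xi)|$,

$$|v_t(\xi)|-|v_t(\xi^{(l)})|\le\langle\hat v,v_t(\xi)-v_t(\xi^{(l)})\rangle=\mathbb E[\langle\hat v,\Delta_l\rangle\mid\xi,\xi'] .$$

By Jensen's inequality, the function $|v_t|$ of $\xi$ has $D_+\le\mathbb E[\mathcal J\mid\xi,\xi']$ and $R_+\le\mathbb E[\mathcal R\mid\xi,\xi']$. Apply the last two bounds of Lemma A.1. Since $m_t-\mathbb E|v_t|$ lies between zero and the standard deviation of $|v_t|$, we obtain

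$$\||v_t|-m_t\|_q\lesssim\sqrt q\,J_q .\tag{8}$$

As $\int_0^1m_t\,dt\le\sigma$, this proves the bound on $B$.

Next write

$$\langle v_t,F(X)\rangle-m_t^2=\langle v_t,F(X)-v_t\rangle+(|v_t|-m_t)(|v_t|+m_t).$$

Given $\xi$, the first term is a centered function of the hidden coordinates, and it has $D\le|v_t|\mathcal J$. By the first bound of Lemma A.1, applied conditionally, its $L_q$ norm is $\lesssim\sqrt q\,\||v_t|\mathcal J\|_q$. By Hölder's inequality and (8), both terms therefore have $L_q$ norm

$$\lesssim\sqrt q\,J_{2q}(m_t+\sqrt q\,J_{2q}).$$

Take the conditional expectation given $X$, integrate over $t$, and use (7). ∎

Call a pair $(g,\omega)$ of functions on $\mathbb R$ *$h$-admissible* if:

- $g$ is bounded and has a bounded Lipschitz derivative;
- $\omega$ is positive and bounded, and $\log\omega$ is $1/h$-Lipschitz;
- $|g''|\le\omega$ almost everywhere.

**Lemma C.2.** *If $h\ge4K$ and $(g,\omega)$ is $h$-admissible, then*

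$$\big|\mathbb E[Wg(W)-Tg'(W)]\big|\le4\,\mathbb E\big[|B|\Lambda_{K,u}\,\omega(W)\big]+12\sigma^2L(u)\|g'\|_\infty .$$

*Proof.* Write $w_k=\mathbb E_kW$ and $F_k=F_k(X)$. Neither depends on $X_k$, and $W=w_k+F_k(X_k)$. By the properties of $B_k$, the expectation on the left equals

$$\sum_k\mathbb E\iint B_k(y)\rho_k(y,y')\,d\mu_k(y)\,d\mu_k(y'),$$

where

$$\rho_k(y,y')=g(w_k+F_k(y))-g(w_k)-F_k(y)\,g'(w_k+F_k(y')).$$

Let $E_k=\{y:|F_k(y)|\le u\}$. We split the double integral into $E_k\times E_k$ and its complement.

On the complement, we use

$$|B_k(y)\rho_k|\le2\|g'\|_\infty|B_k(y)F_k(y)|\le\|g'\|_\infty\big[4u^2+2(|B_k(y)|-u)_+^2+2(|F_k(y)|-u)_+^2\big].$$

The complement has expected measure at most $2\mathbb P(|f_k|>u)$. By (7), $B_k(X_k)$ is an average of conditional expectations of $f_k$, so $\mathbb E(|B_k(X_k)|-u)_+^2\le\mathbb E(|f_k|-u)_+^2$. The complement thus contributes at most $12\|g'\|_\infty\mathbb E[f_k^2\mathbb 1_{|f_k|>u}]$.

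For $E_k\times E_k$, we may assume $\pi=\mu_k(E_k)>0$. Let $\bar{\mathbb E}$ integrate independent points $y,y',y''$ with law $\mu_k(\cdot\mid E_k)$. Put

$$\tau_2=\max\{|F_k(y)|,|F_k(y')|\},\qquad\tau_3=\max\{\tau_2,|F_k(y'')|\}.$$

The mean value theorem gives $|\rho_k|\le2\tau_2^2e^{\tau_2/h}\omega(w_k)$. Admissibility and Jensen's inequality give

$$\mathbb E_k\omega(W)\ge\pi\,\omega(w_k)\,\bar{\mathbb E}e^{-|F_k(y'')|/h}\ge\frac{\pi\,\omega(w_k)}{\bar{\mathbb E}e^{|F_k(y'')|/h}} .$$

Hence the integral over $E_k\times E_k$ is at most, in absolute value,

$$2\pi\,\bar{\mathbb E}\big[|B_k(y)|\tau_3^2e^{2\tau_3/h}\big]\,\mathbb E_k\omega(W)\le2\sqrt3\,\|B_k\|_2\Big(\int_{E_k}F_k^4e^{|F_k|/K}d\mu_k\Big)^{1/2}\mathbb E_k\omega(W).$$

Here we used the Cauchy–Schwarz inequality and $h\ge4K$. The factor in front of $\mathbb E_k\omega(W)$ does not depend on $X_k$, so $\mathbb E_k$ can be dropped under the full expectation. Sum over $k$ and apply the Cauchy–Schwarz inequality again. ∎

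The last lemma turns such an estimate into a relative tail bound. Using the solution of Stein's equation for this purpose follows Chen et al. (2013). We solve the equation for a slightly perturbed variance, so that the main error term has a favorable sign.

**Lemma C.3.** *Let $Y$ be integrable, and let $x\ge0$, $\eta\ge0$, $0<4\epsilon\le h$ and $hz\le c$. Put $\eta'=\eta+\epsilon e^{-z^2}$. Suppose that every $h$-admissible pair satisfies*

$$\big|\mathbb E[Yg(Y)-g'(Y)]\big|\le\epsilon\,\mathbb E\big[z|g'(Y)|+\omega(Y)\big]+\eta'\big(\|g'\|_\infty+\epsilon\|\omega\|_\infty\big).\tag{9}$$

*Then, with $\gamma=hz+\epsilon z^3$,*

$$e^{-C\gamma}\bar\Phi(x)-C\eta\le\mathbb P(Y>x)\le e^{C\gamma}\bar\Phi(x)+C\eta .$$

*Proof.* Put $Q=\mathbb P(Y>x)$, $\chi(w)=e^{-|w-x|/h}$ and $H=\mathbb E\chi(Y)$. We use three test functions.

*Step 1: the far tail.* Take $g(w)=(1+e^{-z(w-4z)})^{-1}$ and $\omega=z^2g$. This pair is admissible and $0\le g'\le zg$, so (9) gives $\mathbb E[(Y-2z)g(Y)]\le2z\eta'$. For all $w$,

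$$(w-2z)g(w)\ge\tfrac w4\mathbb 1_{w>4z}-e^{-2z^2}.$$

It follows that

$$\mathbb E[Y\mathbb 1_{Y>x}]\le4zQ+4e^{-2z^2}+8z\eta' .$$

*Step 2: the mass near $x$.* Take $g(w)=\int_{-\infty}^w\chi$ and $\omega=\chi/h$. Then $wg(w)\le xh\chi(w)+2hw\mathbb 1_{w>x}$, and (9) gives

$$\big(1-\tfrac14-\epsilon z-xh\big)H\le2h\,\mathbb E[Y\mathbb 1_{Y>x}]+2\eta' .$$

By Step 1,

$$H\lesssim hz\big(Q+e^{-z^2}\big)+\eta' .\tag{10}$$

*Step 3: Stein's equation.* Let $\Psi_j(w)=\int_0^\infty v^je^{wv-v^2/2}dv$. Then

$$\Psi_0=\Phi/\varphi,\qquad\Psi_j'=\Psi_{j+1},\qquad\Psi_1=w\Psi_0+1,\qquad\Psi_3=w\Psi_2+2\Psi_1.$$

The last identity and the inequality $\Psi_2^2\le\Psi_1\Psi_3$ give $\Psi_2\le(w_++2)\Psi_1$.

For $t\ge0$ define

$$\phi_t(w)=\bar\Phi(t)\Psi_0(w)\quad(w\le t),\qquad\phi_t(w)=\Phi(t)\Psi_0(-w)\quad(w>t).$$

This function is bounded and continuous, and

$$w\phi_t(w)-\phi_t'(w)=\mathbb 1_{w>t}-\bar\Phi(t),$$

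where the derivative at $t$ is taken from the left. It has the following properties:

- On $(t,\infty)$, we have $-1\le\phi_t'\le0$ and $0\le\phi_t''\le2$.
- On $(-\infty,t)$, we have $0<\phi_t'\le1$ and $0\le\phi_t''\le(t+2)\phi_t'$.
- At $t$, the derivative jumps by $-1$ from the value $\bar\Phi(t)+t\Phi(t)\bar\Phi(t)/\varphi(t)\gtrsim1$.

For $s\in[0.9,1.1]$ put

$$g_0(w)=s^{-1}\phi_{x/s}(w/s),\qquad g=g_0-\frac h{4s^2}\chi^2 .$$

The correction cancels the jump of $g_0'$ at $x$. By the listed properties, $g$ forms an admissible pair with

$$\omega(w)=C\big(z\,g_0'(\min\{w,x\})+\chi(w)/h\big),$$

and $\|g'\|_\infty+\epsilon\|\omega\|_\infty\lesssim1$. Let $N_s=\mathbb E[g_0'(Y)\mathbb 1_{Y\le x}]\ge0$. The right side of (9) is then $\lesssim\epsilon z(N_s+Q)+H+\eta'$.

For the left side, note that $wg_0-s^2g_0'=\mathbb 1_{w>x}-\bar\Phi(x/s)$. The correction contributes $O(H)$, because its derivative is $O(\chi)$ and $h|w|\chi^2\le(xh+h^2)\chi\le\chi$. Thus

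$$\big|Q-\bar\Phi(x/s)+(s^2-1)N_s\big|\le C_1\big[\epsilon zN_s+(\epsilon z+|s^2-1|)Q+H+\eta'\big],$$

where $C_1$ does not depend on $s$.

Choose $s_\pm^2=1\pm C_1\epsilon z$, which is allowed when $c$ is small. The terms containing $N_s$ cancel in the upper bound for $s_+$ and in the lower bound for $s_-$. Using (10) and $e^{-z^2}\lesssim\bar\Phi(x/s_\pm)$, we obtain

$$\pm\big(Q-\bar\Phi(x/s_\pm)\big)\lesssim hz\big(Q+\bar\Phi(x/s_\pm)\big)+\eta .$$

For small $c$, this yields

$$e^{-Chz}\bar\Phi(x/s_-)-C\eta\le Q\le e^{Chz}\bar\Phi(x/s_+)+C\eta .$$

Finally, the upper bound on the hazard rate gives $|\log\bar\Phi(x/s_\pm)-\log\bar\Phi(x)|\lesssim\epsilon z^3$. ∎

*Proof of Theorem 5.2.* By scaling, assume $\sigma=1$. If $U\ge0$ and $\|U\|_q\le\lambda$, then $\mathbb E[U\mathbb 1_{U>e\lambda}]\le\lambda e^{1-q}$. For every bounded $Z\ge0$ it follows that

$$\mathbb E[UZ]\le e\lambda\big(\mathbb EZ+e^{-q}\|Z\|_\infty\big).\tag{11}$$

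Take $q=2z^2$, so that $2q\le p$. Lemma C.1 gives $\|T-1\|_q\lesssim\varepsilon z$, and (11) gives

$$\mathbb E\big[|T-1||g'(W)|\big]\lesssim\varepsilon z\,\mathbb E|g'(W)|+\varepsilon e^{-z^2}\|g'\|_\infty .$$

Since $\varepsilon\sqrt p\lesssim1$, Lemma C.1 and Hölder's inequality also give $\||B|\Lambda_{K,u}\|_{p/2}\lesssim\varepsilon$. As $e^{-p/2}=\varepsilon e^{-2z^2}$, (11) gives

$$\mathbb E\big[|B|\Lambda_{K,u}\,\omega(W)\big]\lesssim\varepsilon\,\mathbb E\omega(W)+\varepsilon^2e^{-z^2}\|\omega\|_\infty .$$

By Lemma C.2, $Y=W$ therefore satisfies (9) with $\epsilon=C\varepsilon$, $h=4K+4\epsilon$ and $\eta=12L(u)$. If $L(u)\le\varepsilon e^{-z^2}$, we can instead enlarge $C$ and take $\eta=0$. Lemma C.3 gives the theorem. ∎

### C.2. Proof of Corollary 5.3

Use Lemma A.3 with $\ell=\log(e+\|\Sigma_a\|_\infty/\sigma^2)$. By (6),

$$\|\Lambda_{K,\infty}\|_p\lesssim K\big(\sqrt{V_2}+\sqrt p\,J_\infty\big)+M_a\sigma .$$

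Since $V_2\ge\sigma^2$, Lemma A.2 applies with $C(K\sqrt{V_2}/\sigma+J_\infty)$ in place of $\kappa$. ∎

### C.3. Proof of Corollary 5.4

Constants may depend on $b$. Write $A_k$ for the columns of $A$, and put $r=z^2+\log n$. Since $2\sigma^2=\sum_k|A_k|^2\le n\varrho^2$, we have $\theta\ge n^{-1/2}$. For $\varepsilon\ge\theta$, the exponent in Theorem 5.2 is therefore at most $4r$.

We have $F_k(\mathbf x)(y)=y\,(A\mathbf x)_k$. Thus $F(X)$ is isometrically identified with $AX$, and $\Delta_l$ with $(X_l-X_l')A_l$. Since $n^{1/(4r)}\le e$, it follows that $\|\mathcal R\|_{4r}\lesssim\varrho\sqrt r$.

The matrix Rosenthal inequality (Chen et al., 2012, Theorem A.1) states that independent positive semidefinite $n\times n$ matrices $Y_l$, with $n\ge3$, satisfy, for $q\ge1$,

$$\Big\|\,\big\|\textstyle\sum_lY_l\big\|_{\rm op}\Big\|_q^{1/2}\le\big\|\textstyle\sum_l\mathbb EY_l\big\|_{\rm op}^{1/2}+C\sqrt{q+\log n}\,\big\|\max_l\|Y_l\|_{\rm op}\big\|_q^{1/2}.$$

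Take $q=2r$ and $Y_l=(X_l-X_l')^2A_lA_l^{\top}$, so that $\|\sum_lY_l\|_{\rm op}=\mathcal J^2$ and $\sum_l\mathbb EY_l=2A^2$. We obtain

$$J_{4r}\lesssim\|A\|_{\rm op}+r\varrho=\theta\sigma.$$

For $q\ge2$ we have $\|(AX)_k\|_q\lesssim\sqrt q\,|A_k|$, and hence $\|f_k\|_q\lesssim q|A_k|$. Choose $u=K=Cr\varrho$ with $u\ge e\|f_k\|_{4r}$ for all $k$. Markov's inequality gives

$$L(u)\le\sigma^{-2}\sum_k\|f_k\|_{4r}^2\,e^{2-4r}\lesssim e^{-r}\le\theta e^{-z^2}.$$

Finally, $\Lambda_{u,u}^2\lesssim\sum_k(AX)_k^4$, so Minkowski's inequality gives

$$\|\Lambda_{u,u}\|_{4r}^2\lesssim r^2\sum_k|A_k|^4\lesssim r^2\varrho^2\sigma^2\le\theta^2\sigma^4 .$$

Theorem 5.2 now applies with $\varepsilon=C\theta$ and without the additive terms. ∎
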